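# Staggered Frequency Shaping Control: One Washout Filter per Bus Attains the Optimal Decay-Rate Scaling of Local Control in Lattice Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid codes require oscillations to have both a minimum damping ratio and a minimum decay rate. Under frequency shaping control (FS) with proportional bus dynamics, these requirements conflict in a large network. We determine how much of the conflict is unavoidable, for the linearized lossless model with an inverter at every bus. Fix a damping ratio $\zeta\in(0,1)$ and let $q=1+\frac2\pi\arcsin\zeta$. On any connected network with comparable inertias and line strengths, we add one washout filter per bus to FS, with equal gains but different corner frequencies, and retune the static droop. This gives damping ratio $\zeta$ and a decay rate of order $\lambda_2^{q/2}$, where $\lambda_2$ is the Fiedler eigenvalue. Conversely, we bound the decay rate of all local linear frequency controllers that have finite droop, do not reduce inertia, and tolerate a fixed relative error in damping. They may be heterogeneous, of any order, and designed for the given network. On lattices of side $\ell$ the two bounds match, so the optimal rate is $\Theta(\ell^{-q})$. Proportional controllers of any fixed order in this class reach only $O(\ell^{-2})$. For $\zeta=0.1$, heterogeneous tuning therefore improves the exponent from $2$ to about $1.064$, which is the best possible in the class.

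## I. Introduction

Inverters give system operators considerable freedom in choosing how each bus responds to frequency. Frequency shaping control (FS) uses this freedom to make the center of inertia (COI) frequency respond as a first-order system, which has no Nadir [3]. Oscillations between buses must also be damped, and grid codes prescribe both their damping ratio and their decay rate [4].

Jiang, Chen, Lyu, Zhang, Wang, and Hara [1] computed both quantities under FS by a root locus method; see also [2]. The largest eigenvalue of the scaled Laplacian determines how much droop the damping ratio requires. In a weakly connected network, that droop overdamps the slowest mode and lowers the decay rate. Their analysis assumes that all buses have the same dynamics up to scale [5], and both papers leave heterogeneity for future work. It is therefore open whether the slow decay is caused by the network, by FS, or by proportionality itself.

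Several lines of work bear on this question. Decentralized certificates give sufficient conditions for regional pole placement with heterogeneous devices [6], [7], but do not identify the best attainable region. Known limits concern the variance of spatially invariant networks [8], [9] or Bode-type integrals [10]. In vehicle platoons, asymmetric coupling improves the scaling of the stability margin [11], whereas bounded heterogeneity of static gains does not [12]. The coupling in a lossless power network is symmetric. Unequal static damping can nevertheless outperform the best uniform damping [13]. To our knowledge, the optimal scaling over heterogeneous dynamic controllers has not been determined.

We determine it for local linear frequency controllers that have finite droop and do not reduce inertia. Fix a damping ratio $\zeta\in(0,1)$ and put
$$q:=1+\frac{2}{\pi}\arcsin\zeta\in(1,2).$$
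The contributions are the following.

1. We give a controller with one more state per bus than FS. On every connected network with comparable inertias and line strengths, it achieves damping ratio $\zeta$ and a decay rate of order $\lambda_2^{q/2}$ (Theorem 1).
2. We prove a limit on any given network, with no proportionality assumption and no bound on controller order. If two areas, each containing a fixed fraction of the buses, are $\Delta$ lines apart, then any design that tolerates a fixed relative damping error has decay rate $O(\Delta^{-q})$ (Theorem 2).
3. We show that proportional controllers of fixed order cannot improve on the scaling of FS when consecutive nonzero eigenvalues have bounded ratios (Theorem 3). On lattices, the controller in item 1 is thus optimal up to a constant, and proportionality at fixed order costs a power of the network size (Corollary 1).

Some ingredients are classical. A power-law response with constant damping ratio is Bode's ideal loop [14], and also the constant-$Q$ medium of seismology [15]. Day [16] simulated such media by placing one relaxation variable at each grid node, with different relaxation times at neighboring nodes. Theorem 1 turns that idea into a guarantee for every closed-loop pole on an irregular network. Conformal maps give the optimal gain margin of a scalar loop [17]. A heterogeneous network does not reduce to a scalar loop, so Theorem 2 instead combines the decay of matrix inverses [18] with the two-constants theorem [19].

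Section II presents the model and an example, and Section III formulates the problem. Section IV contains the controller and the three theorems. Section V applies them to lattices, and Section VI concludes. Proofs are collected in the Appendix.

## II. Modeling Approach and Motivating Example

### A. Power System Model

We use the model of [1] on a connected network with $n\ge2$ buses.

*1) Bus dynamics.* Bus $i$ has inertia $m_i>0$, damping $d_i$, turbine inverse droop $d_{\mathrm t,i}$, and turbine time constant $\tau_i$. Its inverter responds to the local frequency through $\hat c_i(s)$. The transfer function from net power to frequency is $1/\hat y_i(s)$, where
$$\hat y_i(s):=m_is+d_i+\frac{d_{\mathrm t,i}}{\tau_is+1}-\hat c_i(s).$$
Write $Y:=\operatorname{diag}(\hat y_i)$ and $M:=\operatorname{diag}(m_i)$. The design is *proportional* if $\hat y_i=m_i\hat y_{\mathrm o}$ for a common function $\hat y_{\mathrm o}$.

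*2) Network dynamics.* The linearized power flow is described by a symmetric Laplacian $L$ with positive line weights. The eigenvalues of $M^{-1}L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. These are the numbers $\lambda_k/m$ of [1].

*3) Closed-loop dynamics.* With additional unmodeled damping $E$, the transfer matrix from power disturbances to frequencies is
$$T_E(s):=\big(Y(s)+E+L/s\big)^{-1}.$$
The nominal system is $T_0$.

### B. Illustrative Example of Slow Decay

FS cancels the turbine lag. In the proportional case it gives $\hat y_{\mathrm o}=s+d$, so mode $k$ has characteristic polynomial $s^2+ds+\lambda_k$. Damping ratio $\zeta$ requires $d\ge2\zeta\sqrt{\lambda_n}$. The decay rate $\alpha$ then satisfies
$$\alpha\le\frac{2\lambda_2}{d}\le\frac{\lambda_2}{\zeta\sqrt{\lambda_n}}.\tag{1}$$
On a uniform chain of $\ell$ buses this is of order $\ell^{-2}$, although the slowest natural frequency is of order $\ell^{-1}$. We ask how much of this gap other local controllers can close.

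## III. Oscillation Damping Problem Formulation

### A. Admissible Controllers

**Definition 1 (Admissibility).** A design is *admissible* if every $\hat y_i$ is real rational and
$$m_ix\le\hat y_i(x)<\infty\qquad\text{for all real }x\ge0.$$

This is the precise meaning of having finite droop and not reducing inertia. It covers FS, virtual inertia, and every passive inverter without integral action. It also covers any bus whose islanded unit-step response satisfies $0\le\omega(t)\le t/m_i$ and has a positive limit, because $1/\hat y_i(x)=x\int_0^\infty e^{-xt}\omega(t)\,dt$.

Without these restrictions the nominal problem is trivial. Integral action allows $\hat y_{\mathrm o}=(s+\rho)^2/s$, and cancellation of inertia allows $\hat y_{\mathrm o}=1/\rho$. Both give arbitrarily fast, well-damped poles as $\rho\to\infty$.

Let $D:=\sum_i\hat y_i(0)$ be the total inverse droop. If $T_0$ has no pole at the origin, then
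$$D>0,\qquad T_0(0)=\mathbf 1\mathbf 1^T/D.\tag{2}$$
Indeed, $(sY+L)T_0=sI$ gives $LT_0(0)=0$ and $\mathbf 1^TY(0)T_0(0)=\mathbf 1^T$.

### B. Tuning Goal

Let $\psi:=\arccos\zeta$ and
$$\mathcal S_{\alpha,\psi}:=\{s:\operatorname{Re}s\le-\alpha,\ \operatorname{Re}s\le-\zeta|s|\},\qquad \Omega:=\mathbb C\setminus\mathcal S_{\alpha,\psi}.$$

**Definition 2 ($(\alpha,\psi)$-stability with tolerance).** Let $\alpha>0$. As in [1], a design is *$(\alpha,\psi)$-stable* if all poles of $T_0$ lie in $\mathcal S_{\alpha,\psi}$. It has *tolerance* $\epsilon\in(0,1]$ if the same holds for $T_E$ whenever $E$ is real symmetric and $0\preceq E\preceq\epsilon(D/n)I$.

The tolerance accounts for imperfectly known load damping. Off-diagonal entries of $E$ allow for responses to the average frequency of an area.

For a given network, let $\alpha^\star$ be the supremum of all $\alpha$ for which some admissible design is $(\alpha,\psi)$-stable with tolerance $\epsilon$. Our goal is to find the order of $\alpha^\star$ and a simple controller that attains it.

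## IV. Staggered Frequency Shaping Control for Oscillation Damping

### A. Tuning Rule and $(\alpha,\psi)$-Stability

The construction needs the following assumption. Theorems 2 and 3 do not.

**Assumption 1 (Comparable parameters).** In suitable units of time and power, there is $K\ge1$ such that $1/K\le m_i\le1$ and $L_{ii}\le1$ for all $i$, and the lines of weight at least $1/K$ connect all buses.

In particular, $L\preceq2I$ and $\lambda_n\le2K$.

**Inverter Dynamics 1 (Staggered FS).** Let
$$\hat c_i(s):=\frac{d_{\mathrm t,i}}{\tau_is+1}+d_i-d_{\mathrm s}-d_{\mathrm w}\frac{s}{s+p_i},$$
so that
$$\hat y_i(s)=m_is+d_{\mathrm s}+d_{\mathrm w}\frac{s}{s+p_i}.\tag{3}$$

This is FS with net static inverse droop $d_{\mathrm s}$, plus one washout filter. It is admissible for positive parameters. As under FS, the turbine modes $-1/\tau_i$ are cancelled and do not appear in $T_E$.

A washout filter acts as damping above its corner frequency $p_i$ and as inertia below it. A fast mode may be confined to a few buses, so every bus must damp it. A slow mode varies little between neighbors, so a sparse set of buses can damp it. To interleave these sets, we number the buses as in the classical construction of a Hamiltonian path in the cube of a graph [20].

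**Lemma 1 (Bus numbering).** *Under Assumption 1, the buses can be numbered so that*
$$\sum_{i=1}^{n-1}|v_{i+1}-v_i|^2\le6K\,v^*Lv\qquad\text{for all }v\in\mathbb C^n.$$
*Consequently, $\lambda_2\ge2/(3Kn^2)$.*

*Proof.* See Appendix A. ∎

Let $\xi_1,\xi_2,\ldots=\frac12,\frac14,\frac34,\frac18,\ldots$ be the van der Corput sequence [21], obtained by reflecting the binary digits of $i$ about the binary point. Put
$$\mu:=2-\frac2q\in(0,1),\qquad f(t):=f_0\,t^{-\mu}\big(1-t^{\mu/4}\big),\quad 0<t<1,$$
where $f_0$ makes $f$ a probability density. Define its quantile $t(\xi)$ by $\int_0^{t(\xi)}f=\xi$. With the numbering of Lemma 1, the tuning rule for a target rate $\alpha$ is
$$d_{\mathrm w}=4\sqrt K,\qquad d_{\mathrm s}=\frac{\lambda_2}{4K\alpha},\qquad p_i=p(\xi_i),\quad p(\xi):=\max\{R\,t(\xi),\,2\alpha\},\tag{4}$$
where $R>0$ is a constant.

Two lemmas explain this choice. The first says that, on average, the filters provide a positive margin on the ray of damping ratio $\zeta$. The second says that a slowly varying mode sees this average.

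**Lemma 2 (Average damping).** *Let $G(t):=\dfrac{1-2\zeta t}{1-2\zeta t+t^2}$ and $\beta:=1-3\mu/4$. There is $c_1=c_1(\zeta)>0$ such that*
$$\int_0^1G(t/y)f(t)\,dt\ge c_1y^\beta\qquad\text{for }0<y\le3.$$

**Lemma 3 (Averaging over buses).** *Under Assumption 1, number the buses as in Lemma 1 and fix $\sigma\in(0,\frac12)$. There is $C=C(K,\sigma)$ such that, for every real function $\phi$ on $[0,1]$ of total variation $V$ and every unit vector $v\in\mathbb C^n$,*
$$\Big|\sum_i\phi(\xi_i)|v_i|^2-\int_0^1\phi\Big|\le CV\big(v^*Lv+\lambda_2/K\big)^\sigma.$$

*Proofs.* See Appendix A. ∎

**Theorem 1 (Decay rate under staggered FS).** *For every $\zeta\in(0,1)$ and $K\ge1$ there are $R,c>0$ with the following property. On every network satisfying Assumption 1, and for every*
$$0<\alpha\le c\,\lambda_2^{q/2},$$
*the design (3)–(4) is $(\alpha,\psi)$-stable with tolerance $1$. This remains true, without retuning, if $L$ is replaced by any symmetric $L'$ with $L/2\preceq L'\preceq L$.*

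*Proof.* See Appendix B. ∎

The constants depend on neither the size nor the topology of the network. Since $q<2$, the rate exceeds the FS bound (1) by an unbounded factor as $\lambda_2\to0$.

**Remark 1 (Droop and Nadir).** An imbalance $\Delta P$ causes the steady-state deviation $\Delta P/(nd_{\mathrm s})$. By Lemma 1, $nd_{\mathrm s}$ is at least a constant times $\lambda_2^{(1-q)/2}$. Thus the total inverse droop grows as $\lambda_2\to0$, even though the fastest tuning makes $d_{\mathrm s}$ small. If $d_{\mathrm s}<d_i+d_{\mathrm t,i}$, the inverter offsets part of the generator's static response, which [1] does not allow. Lowering $\alpha$ raises $d_{\mathrm s}$ as far as desired.

The aggregate response $1/\sum_i\hat y_i$, used for heterogeneous systems in [22], has no Nadir. Indeed, $\sum_i\hat y_i$ increases between its real poles and is positive at $0$, so its reciprocal is a positive combination of stable first-order lags. We do not claim that the exact COI frequency is monotone under (3).

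### B. A Limit for All Admissible Controllers

The next result shows where the exponent $q$ cannot be improved, even with full knowledge of the network and unlimited controller order. Let $\omega_*:=\max_i\sqrt{L_{ii}/m_i}$.

**Theorem 2 (Distance limits the decay rate).** *Consider any connected network. Let $A$ and $B$ be nonempty sets of buses such that the shortest path between them has $\Delta$ lines, and put*
$$\Lambda:=\log\frac{6n}{\epsilon\sqrt{|A||B|}}.$$
*If $\Delta\ge3\Lambda$, every admissible design that is $(\alpha,\psi)$-stable with tolerance $\epsilon$ satisfies*
$$\alpha\le14\,\omega_*\,(\Lambda/\Delta)^q.$$

*Proof.* See Appendix C. ∎

The proof compares two facts. In steady state all buses share one frequency, so damping errors in $A$ and $B$ interact regardless of distance. At large real $s$, inertia makes this interaction exponentially small in $\Delta$. The pole specification makes the interaction a bounded analytic function on $\Omega$, which limits how quickly it can change.

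Only two uncertain parameters are used. When $A$ and $B$ are single buses, these are just the load damping at those two buses, and $\Lambda=\log(6n/\epsilon)$.

### C. Advantage over Proportional Control

A different common controller of fixed order cannot replace the staggering.

**Theorem 3 (Proportional control of fixed order).** *Suppose $\lambda_{k+1}\le\Gamma\lambda_k$ for $2\le k<n$. Consider an admissible proportional design whose $\hat y_{\mathrm o}$ has at most $N$ finite zeros and poles in total, counted with multiplicity. There is $C=C(N,\zeta,\Gamma)$ such that, if $\lambda_n>C\lambda_2$ and the design is $(\alpha,\psi)$-stable, then*
$$\alpha\le C\lambda_2/\sqrt{\lambda_n}.$$

*Proof.* See Appendix D. ∎

No tolerance is assumed here. The scaling (1) therefore also binds virtual inertia and every other admissible proportional design of bounded order.

## V. Illustration on Lattice Networks

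A *lattice network* has bus set $\{1,\dots,\ell\}^b$ and lines exactly between nearest neighbors. We require Assumption 1, with every line of weight at least $1/K$. The inertias and weights are otherwise arbitrary.

**Corollary 1 (Optimal scaling).** *Fix $\zeta,\epsilon,K,b,N$. There are $c,C>0$ such that every lattice network with $\ell$ sufficiently large satisfies*
$$c\,\ell^{-q}\le\alpha^\star\le C\,\ell^{-q},$$
*and staggered FS attains the lower bound. Every admissible proportional $(\alpha,\psi)$-stable design with at most $N$ zeros and poles has $\alpha\le C\ell^{-2}$.*

*Proof.* With unit weights and inertias, the eigenvalues are the sums of $b$ numbers of the form $4\sin^2(\pi l/2\ell)$, $0\le l<\ell$. Consecutive nonzero numbers of this form have ratio at most $4$, and the largest is at least $2$. Hence consecutive nonzero eigenvalues have ratio at most $\max\{4,2b\}$.

By the Courant–Fischer theorem, the actual eigenvalues differ from these by a factor of at most $K$. Thus $\lambda_2=\Theta(\ell^{-2})$, $\lambda_n=\Theta(1)$, and we may take $\Gamma=K^2\max\{4,2b\}$. Theorems 1 and 3 give the lower bound and the last claim.

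For the upper bound, apply Theorem 2 to the first and last $\lfloor\ell/3\rfloor$ layers. Then $\Delta\ge\ell/3$, $\Lambda\le\log(30/\epsilon)$, and $\omega_*\le\sqrt K$. ∎

The resulting growth of the best time constant $1/\alpha$ is as follows.

| Damping ratio $\zeta$ | Proportional, fixed order | Staggered FS, and the optimum |
|---|---|---|
| $0.1$ | at least $\ell^2$ | $\ell^{1.064}$ (rounded) |
| $1/2$ | at least $\ell^2$ | $\ell^{4/3}$ |
| $1/\sqrt2$ | at least $\ell^2$ | $\ell^{3/2}$ |

If only diagonal $E$ must be tolerated, Theorem 2 applied to two opposite corners gives the same upper bound up to a factor $(\log\ell)^q$.

## VI. Conclusions and Outlook

Proportionality simplifies the analysis of oscillation damping, but at fixed controller order it loses a power of the network size on lattices. One washout filter per bus, with staggered corner frequencies, recovers this loss. No admissible design with a fixed damping tolerance improves on it there by more than a constant factor.

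These are scaling results. The constants in Theorem 1 have not been optimized, and we make no claim about small test systems. Open questions include the exact COI Nadir under staggered FS, the optimal rate on general topologies, and the effects of line losses and inverter delays.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Choose a rooted spanning tree with weights at least $1/K$. A depth-first tour produces $2n$ events: the first entry to and the final exit from each bus. List a bus at its entry if its depth is even, and at its exit if its depth is odd.

The number of buses entered but not yet exited changes by one at each event, and it is even just before exactly the listed events. So every second event is listed. Consecutive listed buses are therefore joined by a segment of the tour with at most three edges. These segments do not overlap, and the tour uses each edge twice. The Cauchy–Schwarz inequality gives the first claim.

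The unit path has second eigenvalue $4\sin^2(\pi/2n)\ge4/n^2$. Since $M\preceq I$, the Courant–Fischer theorem gives the second claim. ∎

*Lemma 2.* For $p>0$ and nonreal $s$, the identity $s^2/(s+p)=s-p+p^2/(s+p)$ gives
$$\frac{\operatorname{Im}[s^2/(s+p)]}{\operatorname{Im}s}=1-\frac{p^2}{|s+p|^2}=:g(s,p).\tag{5}$$
At $s=e^{\mathrm j\pi q/2}$ we have $\operatorname{Re}s=-\zeta$, $g(s,t)=G(t)$, and $s^{2-\mu}=-1$. Taking imaginary parts in
$$\int_0^\infty t^{-\mu}\frac{s^2}{s+t}\,dt=\frac{\pi}{\sin\pi\mu}\,s^{2-\mu}$$
yields $\int_0^\infty t^{-\mu}G(t)\,dt=0$.

The function $G$ changes sign once, from positive to negative. Hence $H(x):=\int_0^xt^{-\mu}G(t)\,dt$ is positive for every $x>0$. Insert $1-t^{\mu/4}=\frac\mu4\int_t^1z^{\mu/4-1}dz$, exchange the integrals, and rescale:
$$\int_0^1G(t/y)f(t)\,dt=\frac{f_0\mu}{4}\,y^\beta\int_0^{1/y}x^{\mu/4-1}H(x)\,dx.$$
The last integral is at least its positive value at $y=3$. ∎

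*Lemma 3.* Subtracting a constant, assume $\int_0^1\phi=0$. Any $2^l$ consecutive indices cover all residues modulo $2^l$, so they place one $\xi_i$ in each dyadic interval of length $2^{-l}$. The sum of $\phi(\xi_i)$ over them has modulus at most $V$. By binary expansion of the length, the sum over any run of at most $2J$ indices has modulus at most $V\log_2(4J)$.

For an integer $1\le J\le n$, split the indices into consecutive blocks with lengths between $J$ and $2J$. Put $a_i:=|v_i|^2$ and sum by parts in each block. The last $a_i$ of a block is at most the block average plus the variation of $a$ in that block. Therefore
$$\Big|\sum_i\phi(\xi_i)a_i\Big|\le V\log_2(4J)\Big(\frac1J+2\sum_i|a_{i+1}-a_i|\Big).$$
By Cauchy–Schwarz and Lemma 1, $\sum_i|a_{i+1}-a_i|\le2\sqrt{6K\,v^*Lv}$.

Let $X:=v^*Lv+\lambda_2/K\in(0,4]$ and $J:=\min\{n,\lceil X^{-1/2}\rceil\}$. Lemma 1 gives $1/n\le2K\sqrt X$. The bound is thus at most $C(K)V\sqrt X\log(8/X)$, which is at most $C(K,\sigma)VX^\sigma$. ∎

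### B. Proof of Theorem 1

Here $C$ denotes constants that depend only on $\zeta$ and $K$, and not on $R$ or $\alpha$. Put
$$\nu:=2-\mu=2/q,\qquad\lambda:=\lambda_2/K\le2,\qquad\alpha=\delta\lambda^{1/\nu}.$$
Then $d_{\mathrm s}=\lambda/(4\alpha)=\lambda^{(1-\mu)/\nu}/(4\delta)$, and
$$\frac{\alpha}{d_{\mathrm s}}\le8\delta^2,\qquad\frac{\lambda^{\beta/\nu}}{d_{\mathrm s}}\le8\delta,\qquad\frac{(\alpha/R)^{1-\mu}}{d_{\mathrm s}}=4\delta^\nu R^{\mu-1}.\tag{6}$$
We choose $R\le1/3$ small first, and then consider all sufficiently small $\delta$. In particular, we may assume $2\alpha\le p_i\le R$.

Let $0\preceq E\preceq d_{\mathrm s}I$ and $Z(s):=sY(s)+sE+L'$. This matrix is analytic on $\Omega$, and the closed loop is $sZ(s)^{-1}$. The adjugate of $L'$ is a positive multiple of $\mathbf 1\mathbf 1^T$, so $\det Z$ has a simple zero at $0$. The origin is therefore not a pole. It remains to show that $Z(s)$ is nonsingular on $\Omega\setminus\{0\}$.

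For a unit vector $v$, write
$$X:=v^*Lv+\lambda,\qquad\eta:=X^{\beta/\nu}\le2.$$
Since $\beta/\nu<1/2$, Lemma 3 applies with error $CV\eta$. Also, for $r>0$,
$$\int_0^1\frac{r\,d\xi}{r+p(\xi)}\le f_0\int_0^\infty\frac{r\,t^{-\mu}\,dt}{r+Rt}=C(r/R)^{1-\mu}.\tag{7}$$
The integrand on the left has variation at most $1$, so
$$\sum_i\frac{r}{r+p_i}|v_i|^2\le C\big((r/R)^{1-\mu}+\eta\big).\tag{8}$$

*1) Real $s$.* For $s>0$, $Z(s)$ is positive definite. Let $s=-x$ with $0<x<\alpha$. The inertia and washout terms of $Z(-x)$ are positive definite. Hence, for unit $v\perp\mathbf 1$,
$$v^TZ(-x)v>\lambda/2-2\alpha d_{\mathrm s}=0.$$
For $v=\mathbf 1/\sqrt n$, use $x/(p_i-x)\le3\alpha/(\alpha+p_i)$ and (8) to obtain
$$\frac{v^TZ(-x)v}{x}\le\alpha-d_{\mathrm s}+C\big((\alpha/R)^{1-\mu}+\lambda^{\beta/\nu}\big).$$
By (6), this is negative for small $\delta$. Thus $Z(-x)$ has $n-1$ positive eigenvalues and one negative eigenvalue, and is nonsingular.

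By conjugate symmetry, it remains to exclude $Z(s)v=0$ with $\|v\|=1$, $s\in\Omega$, and $\operatorname{Im}s>0$. Put $r:=|s|$. The imaginary part of $v^*Z(s)v=0$ and (5) give
$$0\ge-2r+d_{\mathrm s}+d_{\mathrm w}\sum_ig(s,p_i)|v_i|^2.\tag{9}$$

*2) The range $r>\sqrt{2K}$.* Since $\operatorname{Im}[s/(s+p_i)]>0$,
$$\operatorname{Im}\frac{v^*Z(s)v}{s}\ge\operatorname{Im}s\,\Big(v^*Mv-\frac{v^*L'v}{r^2}\Big)>0,$$
a contradiction.

*3) The range $3R\le r\le\sqrt{2K}$.* Here $|s+p_i|\ge2p_i$, so $g(s,p_i)\ge3/4$. The right side of (9) exceeds $3\sqrt K-2\sqrt{2K}>0$, a contradiction.

*4) The range $r<3R$.* Put $y:=r/R$. We first note that
$$|s+p|\ge(r+p)/C\qquad\text{for all }p\ge2\alpha.\tag{10}$$
If $\operatorname{Re}s>-\zeta r$, this follows from $|s+p|^2\ge(1-\zeta)(r^2+p^2)$. Otherwise $\operatorname{Re}s>-\alpha\ge-p/2$, and then $|s+p|\ge\max\{p/2,r\}$.

It follows that $|g(s,p)|\le Cr/(r+p)$. Since $|1+s/p|^2$ is quadratic in $1/p$, the function $\xi\mapsto g(s,p(\xi))$ has at most two monotone pieces. Its variation is therefore at most $C$. We claim that
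$$\int_0^1g(s,p(\xi))\,d\xi\ge c_1y^\beta-C(\alpha/R)^{1-\mu}.\tag{11}$$

- If $r\ge\alpha/\zeta$, then $\operatorname{Re}s\ge-\zeta r$, so $g(s,p)\ge G(p/r)$. The function $G$ is bounded, and $p(\xi)=Rt(\xi)$ outside a set of measure at most $C(\alpha/R)^{1-\mu}$. Lemma 2 gives (11).
- If $r<\alpha/\zeta$, then (7) bounds the modulus of the integral by $Cy^{1-\mu}$. Also $y^\beta\le Cy^{1-\mu}\le C(\alpha/R)^{1-\mu}$. This again gives (11).

Insert Lemma 3 and (11) into (9). For small $R$ we have $2Ry\le d_{\mathrm w}c_1y^\beta/2$ on $(0,3]$. By (6), the term containing $(\alpha/R)^{1-\mu}$ is at most $d_{\mathrm s}/2$ for small $\delta$. Hence
$$d_{\mathrm s}+y^\beta\le C\eta.\tag{12}$$

Inequality (12) bounds $X$ from below. We now use $v^*Z(s)v=0$ to bound it from above. By $L\preceq2L'$, (10), and (8),
$$v^*Lv\le Cr\big(r+d_{\mathrm s}+y^{1-\mu}+\eta\big).$$
Use $r=Ry$, (12), $\eta\le2$, and $1-\mu<\beta$. This gives
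$$v^*Lv\le CR\,\eta^{1/\beta}\eta^{(1-\mu)/\beta}=CRX.$$
Similarly,
$$\lambda=(4\delta d_{\mathrm s})^{\nu/(1-\mu)}\le C\delta\,\eta^{\nu/\beta}=C\delta X.$$
Adding yields $X\le C(R+\delta)X$. Since $X>0$, this is impossible for small $R$ and $\delta$. ∎

### C. Proof of Theorem 2

*1) A bounded analytic function.* Let $\mathbf 1_A$ and $\mathbf 1_B$ be indicator vectors, and put
$$u:=\sqrt{\frac{\epsilon D}{n|A|}}\,\mathbf 1_A,\qquad v:=\sqrt{\frac{\epsilon D}{n|B|}}\,\mathbf 1_B.$$
These are orthogonal and have squared norm $\epsilon D/n$. So $T_E$ is analytic on $\Omega$ for every $E=t_1uu^T+t_2vv^T$ with $t_1,t_2\in[0,1]$.

For $E\in\{0,vv^T\}$ and $t\in[0,1]$, the Sherman–Morrison formula gives
$$\big(1+t\,u^TT_Eu\big)\big(1-t\,u^TT_{E+tuu^T}u\big)=1.$$
Both factors are analytic on $\Omega$, so the first never vanishes there. As this holds for all $t\in[0,1]$, the function $1+u^TT_Eu$ omits $(-\infty,0]$. With principal logarithms, define
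$$h:=\operatorname{Log}(1+u^TT_0u)-\operatorname{Log}(1+u^TT_{vv^T}u),\qquad\chi:=\tanh(h/8).$$
Then $|\operatorname{Im}h|<2\pi$, so $\chi$ is analytic and $|\chi|<1$ on $\Omega$.

For real $x\ge0$, the matrix $T_0(x)$ is symmetric and positive semidefinite. Another use of Sherman–Morrison gives
$$h(x)=-\log(1-\varrho(x)),\qquad\varrho:=\frac{(u^TT_0v)^2}{(1+u^TT_0u)(1+v^TT_0v)}.$$

*2) The value at zero.* Put $\epsilon_A:=\epsilon|A|/n$ and $\epsilon_B:=\epsilon|B|/n$. By (2),
$$\varrho(0)=\frac{\epsilon_A\epsilon_B}{(1+\epsilon_A)(1+\epsilon_B)}\ge\frac{\epsilon_A\epsilon_B}{4}.$$
Therefore
$$\chi(0)\ge\tanh(\epsilon_A\epsilon_B/32)\ge\epsilon_A\epsilon_B/36=e^{-2\Lambda}.\tag{13}$$

*3) The values for $x\ge\omega_*$.* We use the polynomial method of [18]. Write $xY(x)+L=\Theta-W$, where $\Theta$ is diagonal and $W$ is the weighted adjacency matrix. Admissibility gives $\Theta_{ii}\ge m_ix^2+L_{ii}\ge2L_{ii}$. The symmetric matrix $Q:=\Theta^{-1/2}W\Theta^{-1/2}$ is similar to $\Theta^{-1}W$, whose row sums are at most $\frac12$. Its spectrum thus lies in $[-\frac12,\frac12]$, and
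$$T_0(x)=x\,\Theta^{-1/2}(I-Q)^{-1}\Theta^{-1/2}.$$

Let $\mathcal T_\Delta$ be the Chebyshev polynomial of degree $\Delta$. Put $P(z):=\mathcal T_\Delta(2z)/\mathcal T_\Delta(2)$ and $a:=\operatorname{arccosh}2$. Then $P(1)=1$, and $|P|\le1/\cosh(a\Delta)$ on $[-\frac12,\frac12]$.

The matrix $(I-P(Q))(I-Q)^{-1}$ is a polynomial in $Q$ of degree $\Delta-1$, so its entries between $A$ and $B$ vanish. In $u^TT_0(x)v$ we may therefore replace $(I-Q)^{-1}$ by $P(Q)(I-Q)^{-1}$. These two factors commute, and Cauchy–Schwarz gives
$$(u^TT_0v)^2\le\frac{(u^TT_0u)(v^TT_0v)}{\cosh^2(a\Delta)}.$$
Since $h\le\varrho/(1-\varrho)$, we obtain
$$0\le\chi(x)\le\frac1{8\sinh^2(a\Delta)}\le e^{-2a\Delta}\qquad(x\ge\omega_*).\tag{14}$$

*4) The geometry of $\Omega$.* Put
$$\gamma:=\frac{q-1}2,\qquad\Phi(w):=\int_0^w(1+z^2)^\gamma dz,\qquad I_\gamma:=\int_0^1(1-z^2)^\gamma dz\ge\frac\pi4.$$
The domain $\Omega$ has finite vertices $-\alpha\pm\mathrm j\alpha\tan\psi$, each with interior angle $\pi(1+\gamma)$. Its Schwarz–Christoffel map from the right half-plane is $-\alpha+(\alpha\tan\psi/I_\gamma)\Phi(w)$.

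Define $w_0>0$ by $\Phi(w_0)=I_\gamma\cot\psi$. Then
$$\varphi(t):=\alpha\Big(\frac{\Phi(tw_0)}{\Phi(w_0)}-1\Big)$$
maps the right half-plane onto $\Omega$, increases on $(0,\infty)$, and satisfies $\varphi(1)=0$.

Let $z_0:=w_0/\sqrt{1+w_0^2}$. From
$$\frac{\pi\zeta}4\le\Phi(w_0)\le w_0\sqrt{1+w_0^2}=\frac{z_0}{1-z_0^2}$$
we get $z_0\ge\zeta/2$. Since $2\gamma\le\zeta$, it follows that $z_0^{2\gamma}\ge(\zeta/2)^\zeta\ge e^{-2/e}>2/5$. For $t\ge1$, therefore,
$$\varphi(t)\ge\alpha\,\frac{\int_{w_0}^{tw_0}z^{2\gamma}dz}{w_0(1+w_0^2)^\gamma}=\frac{\alpha z_0^{2\gamma}}{q}(t^q-1)\ge\frac\alpha5(t^q-1).\tag{15}$$

*5) Comparison.* Define $t_0>1$ by $\varphi(t_0)=\omega_*$. The two-constants theorem [19] states that if an analytic function has modulus at most $1$ in a domain and at most $\varepsilon$ on part of its boundary, then its modulus at a point is at most $\varepsilon^\vartheta$. Here $\vartheta$ is the harmonic measure of that part seen from the point.

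Apply this to $\chi\circ\varphi$ on the right half-plane slit along $[t_0,\infty)$. The slit has harmonic measure $\frac2\pi\operatorname{Re}\arcsin(t/t_0)$, which is at least $2/(\pi t_0)$ at $t=1$. By (13) and (14),
$$2\Lambda\ge\frac{2}{\pi t_0}\,2a\Delta.$$
Since $2a/\pi>0.8$, this gives $t_0\ge0.8\,\Delta/\Lambda\ge2.4$. Finally, (15) yields
$$\omega_*\ge\frac\alpha5\Big(1-\frac1{2.4}\Big)(0.8)^2\Big(\frac\Delta\Lambda\Big)^q\ge\frac\alpha{14}\Big(\frac\Delta\Lambda\Big)^q.\qquad∎$$

### D. Proof of Theorem 3

Put $F(s):=s\hat y_{\mathrm o}(s)$. The modal transfer functions of $T_0$ are $s/(F(s)+\lambda_k)$. Hence every nonzero root of $F+\lambda_k$ lies in $\mathcal S_{\alpha,\psi}$. By (2), $\hat y_{\mathrm o}(0)>0$. Let $a$ range over the finite zeros and poles of $\hat y_{\mathrm o}$, and write
$$F(s)=\hat y_{\mathrm o}(0)\,s\prod_a(1-s/a)^{\pm1},\qquad\Pi(r):=\hat y_{\mathrm o}(0)\,r\prod_a\max\{1,r/|a|\}^{\pm1}.$$
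As a function of $\log r$, $\log\Pi$ is continuous and piecewise linear. Its slopes are integers of modulus at most $N+1$.

Fix a large $U=U(N,\zeta)$. Call $r$ *good* if $r/|a|\notin[1/U,U]$ for every $a$. The good radii form at most $N+1$ intervals, on each of which the slope is constant. The other radii have total logarithmic length at most $2N\log U$.

At a good radius with slope $l$, factoring out the dominant term of each factor gives
$$F(rz)=\Pi(r)\,z^l\,(1+\varepsilon(z)),\qquad\tfrac12\le|z|\le\tfrac32.$$
Here $\varepsilon$ is analytic and tends to zero as $U\to\infty$, uniformly for fixed $N$. The leading coefficient is real because conjugate values of $a$ have equal moduli, and it is positive because $F(r)>0$.

Suppose $r$ is good, $l\ge1$, and $\Pi(r)=\lambda_k$. For $U$ large, Rouché's theorem gives a root $rz$ of $F+\lambda_k$ with $|z-e^{\mathrm j\pi/l}|<\zeta/2$. If $l\ge2$, the point $e^{\mathrm j\pi/l}$ is at distance at least $\zeta$ from the sector $\operatorname{Re}s\le-\zeta|s|$, a contradiction. If $l=1$, the root has modulus at most $3r/2$. We have shown:
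$$r\text{ good},\ \ l\ge1,\ \ \Pi(r)=\lambda_k\quad\Longrightarrow\quad l=1\ \text{ and }\ r\ge2\alpha/3.\tag{16}$$

There is a good radius $r_1\in[2\sqrt{\lambda_n},\,2U^{2N+1}\sqrt{\lambda_n}]$. For $U$ large, admissibility gives $\Pi(r_1)\ge F(r_1)/2\ge r_1^2/2\ge\lambda_n$. Since $\Pi(0^+)=0$, each value in $[\lambda_2,\lambda_n]$ is first attained at some $r\le r_1$. If that radius is good, its slope is positive. We bound the logarithmic length of the values first attained at each kind of radius.

- Radii that are not good contribute at most $2N(N+1)\log U$.
- Good radii with slope $1$ and $r\ge2\alpha/3$ contribute at most $\max\{0,\log(3r_1/(2\alpha))\}$.
- The remaining good radii with positive slope form at most $N+1$ intervals. By (16), their images contain no $\lambda_k$. Each image therefore meets $[\lambda_2,\lambda_n]$ in logarithmic length at most $\log\Gamma$.

Summing and exponentiating,
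$$\lambda_n/\lambda_2\le C(N,\zeta,\Gamma)\max\{1,\sqrt{\lambda_n}/\alpha\}.$$
If $\lambda_n>C\lambda_2$, the maximum must be its second argument, which proves the theorem. ∎
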